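# Assumption-free Training-conditional Validity of Out-of-bag Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The jackknife+-after-bootstrap turns a bagged predictor into prediction intervals without holding out data. Its assumption-free guarantee averages over training sets, and the related jackknife+ can fail completely on a constant fraction of them. We prove that the standard bootstrap version is training-conditionally valid for every data distribution and every real-valued base learner, provided that the number of bags $B$ satisfies $\log B=o(n^{1/6})$. The intervals are not inflated, and no stability, boundedness or density assumption is made. Some restriction on $B$ is necessary, since validity can fail once $\log B$ is of order $\sqrt n\log n$. For infinite ensembles with bags of size $m$, the worst-case failure probability has exact order $\min(1,m/\sqrt n)$, and the same holds for full conformal prediction. We also bound the mean squared error of the out-of-bag error estimate, sharply up to a logarithmic factor for large ensembles.

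## 1 Introduction

Let $D=(Z_1,\dots,Z_n)$ be independent examples $Z_i=(X_i,Y_i)$ from an unknown distribution $P$. Bagging fits a base learner to $B$ resamples of $D$, called bags, and averages the predictions. Each example is missing from many bags, so its residual can be computed out of sample at no further cost. The jackknife+-after-bootstrap (J+aB) of Kim et al. (2020) converts these residuals into an interval $\Gamma_\alpha(X)$. With a suitably randomized $B$, it satisfies

$$\mathbb P\{Y\notin\Gamma_\alpha(X)\}\le 2\alpha \tag{1}$$

for every $P$ and every base learner.

A user trains one ensemble and applies it many times. The relevant quantity is then the training-conditional miscoverage

$$A=\mathbb P\{Y\notin\Gamma_\alpha(X)\mid D,\text{ bags}\},$$

of which (1) controls only the mean. Bian and Barber (2023) showed that a bound on the mean can be misleading. For both the jackknife+ and full conformal prediction, the conditional miscoverage can be almost one with probability almost $\alpha$. To our knowledge, it was open whether J+aB can fail in the same way. Existing positive results for bagging enlarge the intervals or restrict the learner and the distribution.

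We show that the answer depends on the size of the ensemble. For the standard bootstrap, Theorems 2.1 and 2.10 give

$$\mathbb P(A\ge 2\alpha+\varepsilon)\le \frac{C}{\varepsilon^{3}}\left\{\frac{\log^6(nB)}{n}\right\}^{1/17} \tag{2}$$

with an absolute constant $C$. This covers every regression forest with polynomially many trees. Theorem 3.1 shows that no such bound holds for the infinite ensemble.

Theorem 2.4 gives a faster rate for small bags, which is optimal when $B=\infty$. Theorem 2.5 does the same for full conformal prediction. Theorem 2.7 treats the out-of-bag error estimate of Breiman (1996).

### 1.1 Related work

Assumption-free training-conditional bounds are known for split conformal prediction (Vovk, 2012) and, at level $2\alpha$, for CV+ with large folds (Bian and Barber, 2023). Both use many examples that are held out from the same predictor. In J+aB, each example typically has its own predictor.

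Liang and Barber (2025) and Amann et al. (2023) derive training-conditional coverage from algorithmic stability. Bagging a bounded learner provides such stability (Soloff et al., 2024). These results need inflated intervals or a continuity condition, because arbitrarily small changes in the predictions can reorder all residuals. Zhang et al. (2020) study random forest intervals under consistency and an additive noise model.

Our covariance argument adapts that of Rogers and Wagner (1978) and Devroye and Wagner (1979). The factor two comes from averaging p-values (Rüschendorf, 1982). We pass from moments to PAC statements by the Markov and Cantelli inequalities, as Colombo (2026) does for input-conditional coverage.

Lemma 2.3 is the asymptotic form of a conjecture of Gotsman and Linial (1994). Kane (2014) proved it for fixed degree, up to logarithmic factors. We recall the sharp order and its operator proof from a recent preprint (OpenAI, 2026), cited from memory. We include a full proof and claim no credit for that lemma.

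## 2 Method

Throughout, $n\ge4$, $1\le m\le n$ and $L=\log(nB)$. The absolute constant $C$ may change from line to line. We write $D^j$ for $D$ with $Z_j$ replaced by an independent copy.

A bag consists of a uniform index sequence $I\in[n]^m$ and an independent random seed. The $B$ bags are independent of each other and of the data. The standard bootstrap has $m=n$. When $B=\infty$, sums over bags are replaced by expectations over one bag, which are assumed finite.

Each index occurs in $I$ with probability

$$\lambda=1-(1-1/n)^m\in[m/(2n),\,3/4].$$

The indicators $\mathbf 1(j\in I)$ are negatively associated (Dubhashi and Ranjan, 1998). In particular,

$$\mathbb E\prod_j g_j\{\mathbf 1(j\in I)\}\le\prod_j\mathbb E\, g_j\{\mathbf 1(j\in I)\} \tag{3}$$

if the functions $g_j\ge0$ are all nondecreasing or all nonincreasing.

### 2.1 Out-of-bag intervals

The base learner is any measurable map from $m$ examples and a seed to a real-valued predictor. Let $h_b$ be its output on bag $b$. Let $\mu_i$ be the average of the $h_b$ with $i\notin I_b$, and put $R_i=|Y_i-\mu_i(X_i)|$. If no bag omits $i$, set $\mu_i=0$ and $R_i=\infty$. With $k=\lceil(1-\alpha)(n+1)\rceil$, the J+aB interval is

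$$\Gamma_\alpha(x)=\big[\,k\text{th largest of }\mu_i(x)-R_i,\ \ k\text{th smallest of }\mu_i(x)+R_i\,\big],$$

or $\mathbb R$ if $k>n$.

A *vote* is a measurable map $v$ from an example $w$, a sequence of $m$ training examples and a seed to $\mathbb R^2$. Write $v_b(w)$ for its value on bag $b$, and define

$$F_i(w)=\mathbf 1\Big\{\sum_{b:\,i\notin I_b}v_b(w)\in(0,\infty)^2\Big\},\qquad \xi_i=F_i(Z_i)-\int F_i\,dP.$$

Our J+aB bounds are derived from

$$V=\sup_{P,\,v}\ \mathbb E\Big(\frac1n\sum_{i=1}^n\xi_i\Big)^2.$$

**Theorem 2.1 (Moment bound).** *For every distribution, base learner and $\varepsilon>0$,*

$$\mathbb P(A\ge2\alpha+\varepsilon)\le\frac{16V}{(2\alpha+\varepsilon)\varepsilon^2}.$$

*Proof of Theorem 2.1.* For $z=(x,y)$, let $e_b(z)=y-h_b(x)$ and $s_i(z)=|\sum_{b:\,i\notin I_b}e_b(z)|$. Define

$$\hat p(z)=\frac1n\sum_i\mathbf 1\{s_i(Z_i)\ge s_i(z)\},\qquad p_i(z)=P\{w:s_i(w)\ge s_i(z)\},\qquad \bar p=\frac1n\sum_ip_i .$$

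Fix $z$ and take $v_b(w)=(e_b(z)-e_b(w),\,e_b(z)+e_b(w))$. Then $\mathbf 1\{s_i(w)<s_i(z)\}$ is the sum of the indicators $F_i(w)$ for the votes $v$ and $-v$. Hence $\mathbb E\{\hat p(z)-\bar p(z)\}^2\le4V$.

Now condition on the data and bags, and let $E$ be the set of uncovered examples, so that $P(E)=A$. On $E$ we have $\hat p\le\alpha$. Since $P(p_i\le t)\le t$,

$$\int_Ep_i\,dP\ge\int_0^A(A-t)\,dt=A^2/2.$$

Cauchy–Schwarz gives $A^2/2-\alpha A\le\sqrt A\,\|\bar p-\hat p\|_{L^2(P)}$. Therefore $\mathbb E\{A(A-2\alpha)_+^2\}\le16V$, and Markov's inequality completes the proof. ∎

To bound $V$, fix $w$ and write

$$u_b=v_b(w)\mathbf 1(1\notin I_b),\qquad \Sigma(D)=\sum_bu_b,\qquad F(D)=\mathbf 1\{\Sigma(D)\in(0,\infty)^2\}.$$

Let $\mathcal B_j$ record which bags omit $j$, together with their indices and seeds. It is trivial if $B=\infty$. By symmetry,

$$\beta=\mathbb E\,\big|\mathbb E\{F(D)-F(D^j)\mid D,D^j,\mathcal B_j\}\big|$$

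is the same for all $j\ge2$.

**Lemma 2.2.** $V\le1/n+2\sup_{P,v,w}\beta$.

*Proof of Lemma 2.2.* The $\xi_i$ are exchangeable and bounded by one, so it suffices to bound $|\mathbb E\xi_1\xi_2|$. The variable $\xi_2$ is a function of $(D,\mathcal B_2)$ and has mean zero given $(D^2,\mathcal B_2)$. Thus

$$\mathbb E\xi_1\xi_2=\mathbb E\big[\xi_2\,\mathbb E\{\xi_1(D)-\xi_1(D^2)\mid D,D^2,\mathcal B_2\}\big].$$

The function $F_1$ does not depend on $Z_1$. Each of the two terms in $\xi_1$ therefore contributes at most $\sup_w\beta$. ∎

### 2.2 Small bags

**Lemma 2.3.** *Let $W=(W_1,\dots,W_r)$ have independent coordinates, and let $W^j$ be $W$ with coordinate $j$ resampled. Let $q$ be a finite sum of real functions, each depending on at most $d$ coordinates. For every nondecreasing $H:\mathbb R\to[0,1]$,*

$$\frac1r\sum_{j=1}^r\mathbb E\,|H(q(W))-H(q(W^j))|\le\frac{6d}{\sqrt r}.$$

*Proof of Lemma 2.3.* We may assume $d\le\sqrt r$. Condition on two independent copies of each coordinate, select one of each by a uniform $x\in\{\pm1\}^r$, and integrate over the level sets of $H$. This reduces the claim to the following statement. If $q$ is a nowhere vanishing polynomial of degree at most $d$ on the cube, and $2^rs$ ordered pairs of neighbours have different signs of $q$, then $s\le6d\sqrt r$.

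Let $\mathcal V_k=\{\sqrt{|q|}\,g:\deg g\le k\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\ominus\mathcal V_{k-1}$, which has dimension $\binom rk$. Put $M=\sum_k(k-r/2)\Pi_k$ and use the matrix norm $\|M\|^2=2^{-r}\sum_{x,y}M_{xy}^2$. Let $a_t$ be the contribution to $\|M\|^2$ of pairs at Hamming distance $t$. Then $\sum_ta_t=r/4$.

Multiplication by $x_j$ is a symmetric orthogonal matrix $Q_j$ that maps $\mathcal V_k$ into $\mathcal V_{k+1}$. Hence $\Pi_lQ_j\Pi_k=0$ for $|k-l|>1$. With $U=e^{\mathrm i\pi M/2}$, it follows that

$$MQ_j-Q_jM=(UQ_jU^*-U^*Q_jU)/(2\mathrm i).$$

This matrix has operator norm at most one and entries $M_{xy}(y_j-x_j)$. Thus $|M_{xy}|\le1/2$ for $x\ne y$, and summing squared norms over $j$ gives $\sum_tta_t\le r/4$. Consequently $\sum_{t\ge2}a_t\le a_0$, and

$$2^{-r}\sum_{x,y\text{ neighbours}}(1/4-M_{xy}^2)=r/4-a_1\le2a_0, \tag{4}$$

where every summand is nonnegative.

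Let $T$ be multiplication by $h(x)=\operatorname{sgn}q(x)\prod_jx_j$. Polynomials of degree below $r$ are orthogonal to $\prod_jx_j$, so $\Pi_lT\Pi_k=0$ when $k+l<r-d$. Give the pair $(\kappa,\kappa')=(k-r/2,\,l-r/2)$ probability $\|\Pi_lT\Pi_k\|^2$. Both marginals are centred $\mathrm{Bin}(r,1/2)$ laws, and $\kappa+\kappa'\ge-d$.

For $b\ge a$ we have $(b-a)^2\le2(b|b|-a|a|)$. Taking $a=-\kappa$ and $b=\kappa'+d$ gives

$$\mathbb E(\kappa+\kappa')^2+d^2\le2\,\mathbb E\{(\kappa'+d)|\kappa'+d|-\kappa'|\kappa'|\}\le4d\,\mathbb E|\kappa'|+2d^2.$$

Hence $\|MT+TM\|^2=\mathbb E(\kappa+\kappa')^2\le3d\sqrt r$.

The entries of $MT+TM$ are $M_{xy}\{h(x)+h(y)\}$. Neighbours with different signs of $q$ have equal values of $h$. If $a_*$ is their contribution to $a_1$, then $4(a_0+a_*)\le3d\sqrt r$. By (4), $s/4\le a_*+2a_0$, which gives $s\le6d\sqrt r$. ∎

**Theorem 2.4 (Small bags).** *For $1\le B\le\infty$,*

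$$V\le C\sqrt{m\min(m,L)/n}.$$

*Proof of Theorem 2.4.* We use $\beta\le\mathbb E|F(D)-F(D^j)|$. Given the bags, each coordinate of $\Sigma(D)$ is a sum of functions of at most $m$ of the examples $Z_2,\dots,Z_n$. Lemma 2.3, applied to both coordinates, gives $\beta\le12m/\sqrt{n-1}$. With Lemma 2.2, this settles the case $L\ge m/2$.

Otherwise, let $r=\lfloor nL/m\rfloor\le n/2$ and $S=\{2,\dots,r+1\}$. The number of draws of one bag that fall in $S$ is binomial with mean at most $L$. By Chernoff's bound, some bag has more than $6L$ such draws with probability at most $B2^{-6L}\le1/n$. Outside this event, condition also on the examples outside $S$ and apply Lemma 2.3 with $d=\lfloor6L\rfloor$. This gives $\beta\le72L/\sqrt r+1/n$. ∎

The same lemma applies to full conformal prediction. This method fits the infinite ensemble to $D$ together with a candidate $z=(x,y)$. It rejects $y$ if the fraction of the $n+1$ absolute residuals that are at least as large as that of $z$ is at most $\alpha$. Let $A_{\rm full}$ be its miscoverage given $D$.

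**Theorem 2.5 (Full conformal prediction).** *For $B=\infty$ and $0<\varepsilon\le1$,*

$$\mathbb P(A_{\rm full}\ge\alpha+2\varepsilon)\le\frac{Cm}{\varepsilon^3\sqrt n}.$$

*Proof of Theorem 2.5.* Attach independent uniform marks to the examples to break ties. Let $p(z;D)$ be the resulting fraction, which is no larger than the original one. Let $\psi$ equal one on $[0,\alpha]$, zero beyond $\alpha+\varepsilon$, and be linear in between. Then $G=\mathbb E\{\psi(p(Z;D))\mid D\}$ satisfies $G\ge A_{\rm full}$ and $\mathbb EG\le\alpha+\varepsilon$.

Given $Z$ and $Z_i$, their order is determined by the signs of the sum and the difference of their signed residuals. Both are sums of functions of at most $m$ of the other examples. Lemma 2.3 therefore gives $\mathbb E|p(Z;D)-p(Z;D^n)|\le Cm/\sqrt n$.

Write $\mathbb EG^2=\mathbb E\{\psi(p(Z;D))\psi(p(Z';D))\}$ with independent test examples $Z,Z'$. Replace $Z_n$ by $Z'$ in the first factor and by $Z$ in the second. This costs at most $Cm/(\varepsilon\sqrt n)$. The factors now involve two ranks in the same exchangeable sample. These ranks are drawn without replacement, so the factors have nonpositive covariance. Hence $\operatorname{Var}G\le Cm/(\varepsilon\sqrt n)$, and Cantelli's inequality applies. ∎

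### 2.3 Majority votes

Theorem 2.4 is uninformative when $m=n$. However, an ensemble of $B$ bags resolves its own mean only to a precision polynomial in $1/B$. At that precision, the mean has degree $O(L)$.

**Lemma 2.6.** *Let $B<\infty$ and fix the examples outside a set $S$ of $r$ indices. Let $q(D)=B\,\mathbb E(g\mid D)$, where $g\in[-1,1]$ is a function of one bag and the examples in it. If $H:\mathbb R\to[0,1]$ is nondecreasing with an absolute Lipschitz constant, then*

$$\frac1r\sum_{j\in S}\mathbb E\,|H(q(D))-H(q(D^j))|\le\frac{CL}{\sqrt r}.$$

*Proof of Lemma 2.6.* For a fixed bag, let $g=\sum_{T\subseteq S}g_T$ be the orthogonal Hoeffding decomposition in the examples of $S$. The term $g_T$ vanishes unless the bag contains $T$, which has probability at most $\lambda^{|T|}$ by (3). Cauchy–Schwarz gives

$$\|q_T\|_2^2\le B^2\lambda^{|T|}\,\mathbb E\|g_T\|_2^2.$$

The sum of the terms with $|T|>d=\lceil7L\rceil$ thus has norm at most $B(3/4)^{d/2}\le1/n$. Discard these terms, at a cost of $C/n$, and apply Lemma 2.3. ∎

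Suppose that labels and base predictions lie in $\{\pm1\}$. Classify $Z_i$ by the majority of the bags that omit it, counting ties as errors. Let $\widehat{\rm err}$ be the resulting out-of-bag error, and let ${\rm err}$ be the average true error of these $n$ majority votes.

**Theorem 2.7 (Out-of-bag error).** *For every distribution and base classifier,*

$$\mathbb E(\widehat{\rm err}-{\rm err})^2\le C\min(m,L)/\sqrt n.$$

*Proof of Theorem 2.7.* Let both coordinates of $v_b(x,y)$ equal $yh_b(x)$, and identify $u_b$ with its first coordinate. The bound $Cm/\sqrt n$ follows from Theorem 2.4, so assume $B<\infty$.

Here $u_b\in\{-1,0,1\}$, and whether $u_b=0$ does not depend on the data. Given $j\in I_b$, the laws of $u_b$ under $D$ and $D^j$ are therefore stochastically ordered. So the sign of the conditional expectation defining $\beta$ does not depend on $\mathcal B_j$. It follows that

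$$\beta=\mathbb E|H(q(D))-H(q(D^j))|,$$

where $q(D)=B\,\mathbb P(u_b=1\mid D)$ and $H(q(D))=\mathbb E\{F(D)\mid D\}$. A monotone coupling shows that $H$ is nondecreasing and 1-Lipschitz. Extend it by constants to $\mathbb R$. Lemma 2.6 with $S=\{2,\dots,n\}$ and the proof of Lemma 2.2 give the result. ∎

### 2.4 The standard bootstrap

For real-valued votes, the law of $\Sigma$ is no longer determined by one number. We show that resampling a few examples changes this law essentially by a translation, to which Lemma 2.6 applies. In this section $B<\infty$, and $\nu_D$ is the law of $u_b$ given $D$. It has mass at least $\lambda$ at the origin.

A *tail* is either $\mathbb R$ or a half-line, open or closed, that does not contain zero. Let $\nu$ be a law on $\mathbb R^2$ with marginals $\nu_1,\nu_2$. A law $\nu'$ is *$\eta$-close* to $\nu$ if, for all tails $J_1,J_2$,

$$|(\nu'-\nu)(J_1\times J_2)|\le\eta\,\big[\min\{\nu_1(J_1),\nu_2(J_2)\}+1/B\big]. \tag{5}$$

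**Lemma 2.8.** *Let $S=\{2,\dots,r+1\}$ with $r\le n/4$, and let $D^S$ be $D$ with the examples in $S$ resampled. For $0<\eta\le1$, the law $\nu_D$ is $\eta$-close to $\nu_{D^S}$ except with probability $Cr^2L^2/(\eta^4n)$.*

*Proof of Lemma 2.8.* We may assume $r\le\sqrt{n/L}$. By symmetry, we may take $S$ to be a uniform $r$-subset of $\{2,\dots,n\}$. Fix $D$, write $\nu=\nu_D$, and let $\nu^*$ be the law of $u_b$ given that the bag avoids $S$.

*One event.* We first prove a level-one inequality of the type in Talagrand (1996). Let $I$ be uniform on $[N]^m$ with $N\ge3n/4$, so that $\zeta=\mathbb P(j\notin I)\ge1/16$. For an event $E$ concerning the bag, let $a=\mathbb P(E)>0$ and $a_j=\mathbb P(E\mid j\notin I)$. Separate the positive and negative entries of $t\in\mathbb R^N$ by Cauchy–Schwarz. Then (3) and Hoeffding's lemma give

$$\mathbb E\exp\sum_jt_j\{\mathbf 1(j\notin I)-\zeta\}\le e^{|t|^2/4}.$$

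Jensen's inequality, conditionally on $E$, yields

$$\sum_jt_j\zeta(a_j-a)/a\le\log(1/a)+|t|^2/4.$$

Optimizing over $t$,

$$\sum_j(a_j-a)^2\le Ca^2\log(1/a)\le CL(a+1/B)^2.$$

The final bound is trivial if $a=0$. Now exclude the indices of $S$ one at a time, in random order. Each step changes the current value of $a+1/B$ by a relative amount with conditional $L^2$ norm at most $C\sqrt{L/n}$. After $r$ steps, for every fixed Borel set $E\subseteq\mathbb R^2$,

$$\|\nu^*(E)-\nu(E)\|_2\le Cr\sqrt{L/n}\,\{\nu(E)+1/B\}. \tag{6}$$

*All products of tails.* Suppose $\nu_1(J_1)\le\nu_2(J_2)$, the other case being symmetric, and put $\omega=\nu_1(J_1)+1/B$. Take the open and closed tails at the quantiles of $\nu_1$ with levels $\{(1+\eta)^k-1\}/B$, together with $\emptyset$ and $\mathbb R$. They give $O(L/\eta)$ pairs $(J_1^-,J_1^+)$ such that every $J_1$ has a pair with

$$J_1^-\subseteq J_1\subseteq J_1^+,\qquad \nu_1(J_1^+\setminus J_1^-)\le\eta\omega.$$

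For each pair, equally spaced quantiles of the measure $\nu(J_1^+\times\cdot)$ give $O(1/\eta)$ brackets for $J_2$ with $\nu\{J_1^+\times(J_2^+\setminus J_2^-)\}\le\eta\,\nu_1(J_1^+)$.

Thus $J_1\times J_2$ lies between two members of a family of $O(L/\eta^2)$ rectangles. Their masses differ by at most $3\eta\omega$, and both satisfy $\nu(E)+1/B\le2\omega$. By (6), Chebyshev's inequality and a union bound, $\nu^*$ is $5\eta$-close to $\nu_D$ except with probability $Cr^2L^2/(\eta^4n)$.

The law $\nu^*$ does not depend on the examples in $S$, so the same statement holds for $\nu_{D^S}$. When both hold and $5\eta\le1/2$, the bracketed weights in (5) for $\nu_D$ and $\nu_{D^S}$ differ by at most a factor three. Hence $\nu_D$ is $20\eta$-close to $\nu_{D^S}$. Replace $\eta$ by $\eta/20$. ∎

We next smooth the indicator $F$ at a scale adapted to the votes. Fix a law $\nu$, $K\ge1$ and $0<\eta\le1/10$. Call coordinate $l$ *dense* if $B\nu_l(\mathbb R\setminus\{0\})>K$. Multiply each dense coordinate by a positive factor so that

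$$B\int\min(t^2,1)\,d\nu_l=K.$$

This changes neither $F$ nor closeness. Define three functions for each coordinate.

- If $l$ is dense, let $\rho_l(t)=\min(|t|,1)$ and $\tau_l(t)=\operatorname{sgn}(t)\rho_l(t)$. Let $\phi_l$ be a fixed nondecreasing $C^2$ function equal to zero on $(-\infty,0]$ and one on $[1,\infty)$.
- Otherwise, let $\rho_l(t)=\mathbf 1(t\ne0)$, $\tau_l=0$ and $\phi_l(t)=\mathbf 1(t>0)$, with the convention $\phi_l'=0$.

In both cases $\int\rho_l^2\,d\nu_l\le K/B$. Put $\Phi(s)=\phi_1(s_1)\phi_2(s_2)$ and $\tau=(\tau_1,\tau_2)$.

Suppose $g(0)=0$ and the variation of $g$ between $0$ and $t$ is at most $\bar g(t)\le G$. Then $g$ is a difference of two nonnegative functions that increase away from zero and have sum at most $\bar g$. Integrating (5) over their level sets gives

$$\Big|\int g\,d(\nu_l'-\nu_l)\Big|\le\eta\Big(\int\bar g\,d\nu_l+4G/B\Big) \tag{7}$$

whenever $\nu'$ is $\eta$-close to $\nu$. In particular, $B\int\rho_l^2\,d\nu_l'$ is at most $2K$, and it is at least $K/2$ if $l$ is dense.

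**Lemma 2.9.** *Let $\nu',\nu''$ be $\eta$-close to $\nu$, and let $0<\theta\le1$. Let $\sigma',\sigma''$ be laws with $\sigma'\le\nu'/\theta$ and $\sigma''-\sigma'=(\nu''-\nu')/\theta$. Then $\Delta=\int\tau\,d(\sigma''-\sigma')$ satisfies $|\Delta|\le C\eta\theta^{-1}\sqrt{K/B}$. If $\Sigma',\Sigma''$ are sums of $N$ independent draws from $\sigma',\sigma''$, then*

$$\sup_s|\mathbb E\Phi(s+\Sigma'')-\mathbb E\Phi(s+\Sigma'+N\Delta)|\le\frac{CN\eta K}{\theta^2B}.$$

*The same holds with $\Phi(s)$ replaced by $\phi_l(s_l)$.*

*Proof of Lemma 2.9.* The bound on $\Delta$ follows from (7) with $g=\tau_l$ and $\bar g=\rho_l$. By Lindeberg's replacement of one summand at a time, it suffices to treat $N=1$.

Put $g_l(t)=\phi_l(s_l+t)-\phi_l(s_l)$ and $\tilde g_l=g_l-\phi_l'(s_l)\tau_l$. Then

$$\Phi(s+u)-\Phi(s)-\nabla\Phi(s)\cdot\tau(u)=\phi_2(s_2)\tilde g_1(u_1)+\phi_1(s_1)\tilde g_2(u_2)+g_1(u_1)g_2(u_2).$$

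The variation of $\tilde g_l$ between $0$ and $t$ is at most $C\rho_l(t)^2$. By (7), the first two terms have integrals $O(\eta K/B)$ against $\nu'-\nu$.

On each open quadrant, the last term has constant sign and absolute value

$$\int_0^1\!\!\int_0^1\mathbf 1\{u\in J_1(a)\times J_2(b)\}\,da\,db.$$

Here $J_l(a)$ is the part of $\{|g_l|>a\}$ on the relevant side of zero, which is a tail or empty. A suitably oriented quantile coupling $(U_1,U_2)$ of $\nu_1,\nu_2$ gives every such rectangle the probability $\min\{\nu_1(J_1),\nu_2(J_2)\}$. By (5), the quadrant contributes at most

$$\eta\{\mathbb E|g_1(U_1)g_2(U_2)|+1/B\}\le C\eta K/B,$$

where we used $|g_l|\le C\rho_l$ and Cauchy–Schwarz. The same estimates hold for $\nu''$. Hence

$$\int\Phi(s+u)\,d(\sigma''-\sigma')=\nabla\Phi(s)\cdot\Delta+O\{\eta K/(\theta B)\}. \tag{8}$$

Since $\Delta$ vanishes outside the dense coordinates,

$$|\Phi(s+u+\Delta)-\Phi(s+u)-\nabla\Phi(s)\cdot\Delta|\le C|\Delta|\{|\Delta|+\rho_1(u_1)+\rho_2(u_2)\}.$$

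Also $\int\rho_l\,d\sigma_l'\le\sqrt{2K/(\theta B)}$, so the right side has $\sigma'$-integral at most $C\eta K/(\theta^2B)$. Combining this with (8) proves the bound. For the last claim, replace the other factor of $\Phi$ by one. ∎

**Theorem 2.10 (Arbitrary bags).** *For $B<\infty$,*

$$V\le C\left(\frac{L^6}{\lambda^8n}\right)^{1/17}.$$

*In particular, $V\le C(L^6/n)^{1/17}$ for $m=n$, and $V\le C(L^{14}/n)^{1/33}$ for every $m\le n$.*

*Proof of Theorem 2.10.* Let $S$ be as in Lemma 2.8 and take $j\in S$. Condition on $D^S$, and define $\Phi$ and $\tau$ from $\nu=\nu_{D^S}$. Put $q(D)=B\int\tau\,d\nu_D$. Except with probability $Cr^2L^2/(\eta^4n)$, both $\nu_D$ and $\nu_{D^j}$ are $\eta$-close to $\nu$. In the next three steps we fix such $D,D^j$ and take expectations over the bags only.

*Smoothing.* For independent and identically distributed real variables $U_b$, the inequality of Esseen (1968) states that

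$$\sup_t\mathbb P\Big(\sum_{b=1}^BU_b\in[t,t+1]\Big)\le C\big[B\,\mathbb E\min\{(U_1-U_1')^2,1\}\big]^{-1/2},$$

where $U_1'$ is an independent copy of $U_1$. In a dense coordinate, the atom at zero makes the bracket at least $\lambda K/2$. The other coordinates are not smoothed. Replacing $F$ by $\Phi(\Sigma)$, for both $D$ and $D^j$, therefore costs at most $C/\sqrt{\lambda K}$.

*Reduction to a translation.* The bags that omit $j$ contribute equally to $\Sigma(D)$ and $\Sigma(D^j)$. Given $\mathcal B_j$, the other $N\sim\mathrm{Bin}(B,\lambda)$ bags are independent. Their conditional vote laws satisfy the assumptions of Lemma 2.9 with $\nu'=\nu_D$, $\nu''=\nu_{D^j}$ and $\theta=\lambda$.

Inside the conditional expectation given $\mathcal B_j$, we may thus replace $\Phi(\Sigma(D^j))$ by $\Phi(\Sigma(D)+N\Delta)$. The expected cost is at most $C\eta K/\lambda$. We then replace $N\Delta$ by

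$$\lambda B\Delta=q(D^j)-q(D).$$

Since $\Phi$ is Lipschitz in the dense coordinates, this costs at most $C\sqrt{\lambda B}\,|\Delta|\le C\eta K/\lambda$.

*Effect of the translation.* Each $\phi_l$ is monotone. Hence $\mathbb E|\Phi(\Sigma(D)+q(D^j)-q(D))-\Phi(\Sigma(D))|$ is at most

$$\sum_{l\text{ dense}}\big|\mathbb E\phi_l\{\Sigma_l(D)+q_l(D^j)-q_l(D)\}-\mathbb E\phi_l\{\Sigma_l(D)\}\big|. \tag{9}$$

For dense $l$, define $H_l(t)=\mathbb E\phi_l\{\Sigma_l(D^S)-q_l(D^S)+t\}$. This function is nondecreasing and Lipschitz, and depends only on $D^S$. Lemma 2.9 with $\sigma'=\nu$, $\sigma''=\nu_D$, $\theta=1$ and $N=B$ gives

$$\sup_t\big|\mathbb E\phi_l\{\Sigma_l(D)+t\}-H_l(q_l(D)+t)\big|\le C\eta K.$$

So (9) is at most $C\eta K+\sum_{l\text{ dense}}|H_l(q_l(D^j))-H_l(q_l(D))|$.

*Conclusion.* Given $D^S$, the examples of $D$ in $S$ are independent. Averaging over them and over $j\in S$, Lemma 2.6 gives

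$$\beta\le C\left(\frac{r^2L^2}{\eta^4n}+\frac1{\sqrt{\lambda K}}+\frac{\eta K}\lambda+\frac L{\sqrt r}\right).$$

Let $\gamma=\{L^6/(\lambda^8n)\}^{1/17}$. We may assume $\gamma\le1/64$. Choose

$$K=\frac1{\lambda\gamma^2},\qquad\eta=\frac{\lambda^2\gamma^3}{10},\qquad r=\lceil L^2/\gamma^2\rceil.$$

Then $r^2\le4\gamma n$, so $r\le n/4$, and all four terms are $O(\gamma)$. Lemma 2.2 proves the first claim.

For $m=n$ we have $\lambda\ge1/2$. In general, Theorem 2.4 gives $V\le C\sqrt{\lambda L}$, and so $V^{33}=V^{17}V^{16}\le CL^{14}/n$. ∎

Together with Theorem 2.1, this proves (2).

## 3 Tightness

The counterexample of Bian and Barber (2023) uses a modular sum of the data. We replace it by a polynomial, which a bagged learner can estimate without bias. As in their example, the learner may depend on $n$.

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ with the following property. Let $n\ge n_\alpha$, $2\le m\le n$, $n^{10}\le B\le\infty$ and*

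$$d=\Big\lfloor\min\Big\{\frac m2,\ \frac{\log B}{10\log n},\ \sqrt n\Big\}\Big\rfloor.$$

*Each event below has probability at least $c_\alpha d/\sqrt n$ for some distribution and bounded base learner:*

1. *$A=1$;*
2. *$A_{\rm full}=1$, where $B=\infty$;*
3. *$\widehat{\rm err}=0$ and ${\rm err}\ge1/2$.*

*Proof of Theorem 3.1.* Let $M=\lceil2/\alpha\rceil$, let $X$ be uniform on $\{0,\dots,M-1\}$, and let $Y=0$. Put

$$T=\sum_iX_i,\qquad s_j=\lfloor\mathbb ET\rfloor+Mj,\qquad\psi(t)=\prod_{j=1}^d(t-s_j)^2,\qquad\kappa=(2Mn)^{-2d}.$$

By the local central limit theorem, $\psi(T)=0$ with probability at least a constant multiple of $d/\sqrt n$, where the constant depends on $M$. Except with probability exponentially small in $n$, each value of $X$ occurs at most $3\alpha n/4$ times. We work on both events. There, $\psi(T+t)\ge1$ for all integers $t$ with $0<|t|<M$.

For the first claim, let $x_1,\dots,x_m$ be the attributes in a bag, and let the learner output

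$$h(x)=\kappa\prod_{j=1}^d\{(n-1)x_{2j-1}+x-s_j\}\{(n-1)x_{2j}+x-s_j\}\in[-1,1].$$

Given that the bag omits $i$, its draws are independent, so $h(x)$ has mean $\kappa\psi(T-X_i+x)$. For large $n$ we have $B\kappa^2\ge n$. By Hoeffding's inequality and a union bound, every $\mu_i(x)$ differs from this mean by less than $\kappa/2$, except with exponentially small probability.

Hence $R_i<\kappa/2$, while $\mu_i(x)>\kappa/2$ whenever $x\ne X_i$. For every $x$, at least $(1-3\alpha/4)n\ge k$ of the numbers $\mu_i(x)-R_i$ are positive. No interval contains zero, so $A=1$.

For the second claim, use the same product with $n+1$ in place of $n-1$ and $-x$ in place of $x$, and subtract it from one. With test attribute $X$, the fitted predictor is

$$x\mapsto1-\kappa\psi(T+X-x)\in[0,1].$$

The test residual equals one, and only the examples with $X_i=X$ match it. Together they form a fraction at most $\alpha$ of the $n+1$ examples, so the true label is always rejected.

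For the third claim, let $X$ be constant, let $Y$ be a uniform sign, and let $T$ count the positive labels. Put

$$\psi(t)=\pm\prod_{j=1}^d\big(t-\lfloor n/2\rfloor-j+\tfrac12\big).$$

Choose the sign so that $\psi(s-1)>0>\psi(s)$ for at least half of the integers $s=\lfloor n/2\rfloor+j$, $1\le j\le d$. Substitute $(n-1)\mathbf 1(y_j=1)$ for $t$ in the $j$th factor, where $y_j$ is the $j$th label in the bag. Multiply by $n^{-d}$, and let the learner output a random sign with this mean.

A bag omitting $i$ then has mean vote $n^{-d}\psi(T-\mathbf 1(Y_i=1))$, of absolute value at least $(2n)^{-d}$. Except with exponentially small probability, all $n$ majorities have the signs of their means. If $T$ is one of the selected integers, every example is then classified correctly. This has probability of order $d/\sqrt n$, whereas every classifier has true error at least $1/2$. ∎

Table 1 collects the bounds.

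| Quantity | Regime | Upper bound | Worst-case lower bound |
|---|---|---|---|
| $\mathbb P(A\ge2\alpha+\varepsilon)$ | $m=n$ | $(L^6/n)^{1/17}$ | $L/(\sqrt n\log n)$ |
| $\mathbb P(A\ge2\alpha+\varepsilon)$ | $B=\infty$ | $m/\sqrt n$ | $m/\sqrt n$ |
| $\mathbb P(A_{\rm full}\ge\alpha+\varepsilon)$ | $B=\infty$ | $m/\sqrt n$ | $m/\sqrt n$ |
| $\mathbb E(\widehat{\rm err}-{\rm err})^2$ | any $m$ | $\min(m,L)/\sqrt n$ | $\min(m,L/\log n)/\sqrt n$ |

*Table 1. Orders of magnitude, capped at one, for fixed $\alpha,\varepsilon$ with $2\alpha+\varepsilon<1$. The lower bounds assume $m\ge2$ and $B\ge n^{10}$.*

## 4 Discussion

With polynomially many bags of any size $m\le n$, J+aB has conditional miscoverage at most $2\alpha+o(1)$ with probability tending to one. The convergence is uniform over distributions and base learners. The infinite ensemble has this property exactly when $m=o(\sqrt n)$. For larger bags the Monte Carlo noise is essential, because it hides the tiny oscillations used in Theorem 3.1. Those examples have bounded base learners, so the stability of bagged predictions cannot by itself validate uninflated intervals.

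Some quantitative questions remain. We do not expect the exponent $1/17$ to be optimal, and (2) is not numerically useful at ordinary sample sizes. For real-valued learners and $m=n$, we locate the critical value of $\log B$ only between $n^{1/6}$ and $\sqrt n\log n$. Theorem 2.7 concerns the out-of-bag sub-ensembles, whose error need not equal that of the whole ensemble. Finally, our proofs use aggregation by averaging or majority vote and do not cover other rules.

## References

Amann, N., Leeb, H. and Steinberger, L. (2023). Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv preprint.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics* 17.

Breiman, L. (1996). Out-of-bag estimation. Technical report, University of California, Berkeley.

Colombo, N. (2026). PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023.

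Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory* 25.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 9.

Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica* 14.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23.

Kim, B., Xu, C. and Barber, R. F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. *Advances in Neural Information Processing Systems* 33.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics* 53.

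OpenAI (2026). Preprint on the average sensitivity of polynomial threshold functions (cited from memory).

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability* 14.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*.

Zhang, H., Zimmerman, J., Nettleton, D. and Nordman, D. J. (2020). Random forest prediction intervals. *The American Statistician* 74.
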